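# A Lower Bound for Riemannian SGD on Gaussian Mixture Models: Step Sizes Cannot Improve the $1/\sqrt T$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Riemannian stochastic gradient method of Hosseini and Sra for Gaussian mixture models (GMMs). Their analysis bounds the average squared gradient over $T$ iterations by $O(1/\sqrt T)$. It uses little of the structure of a mixture, so one might expect better step sizes to give a better exponent. We show that they do not. We construct a data set of size $(\log T)^{O(1)}$ on which, with two well-conditioned components, the average squared gradient is at least $1/\sqrt T$ up to logarithms. This one data set defeats every step-size rule below an inverse polylogarithmic cap, including adaptive rules that know the exact gradient. For polylogarithmic batch sizes, all steps in $[0,1]$ are covered. For the best iterate we obtain the same bound under the usual schedules, and $T^{-2/3}$ under arbitrary rules. The proof builds an exponentially long valley in the likelihood and uses fourth moments of the data to turn the sampling noise into barriers along it.

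## 1 Introduction

A GMM has density $\sum_{j=1}^K\alpha_j\,p_{\mathcal N}(x;\mu_j,\Sigma_j)$ on $\mathbb R^d$ and is usually fitted to $n$ observations by maximum likelihood. Hosseini and Sra [9] merge each mean and covariance into one positive definite matrix and apply Riemannian stochastic gradient ascent (SGD). For their penalized log-likelihood $f$ and the step size $c/\sqrt T$, they obtain

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac1{\sqrt T}\Big(\frac\Delta c+\frac{Lc}2G^2\Big).\tag{1.1}$$

Here $\Delta$ is the initial gap, $L$ is a smoothness constant and $G$ bounds the stochastic gradients [9, Thm. 9 and Cor. 13]. We ask whether other step sizes can improve the exponent for GMMs.

**Difficulties and motivation.** Near a nondegenerate maximum, steps of order $1/t$ give a much faster rate, so noise alone does not settle the question. Lower bounds for general smooth functions do not settle it either, because they design the objective and the noise separately. In a GMM the data determine both, and the objective is analytic.

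A natural hard instance is a valley of slope $\epsilon$ and length $1/\epsilon$. Two obstacles arise. First, the valley must be produced by polylogarithmically many observations, since the constants in (1.1) grow with $n$ and $d$. Second, a step of size $\eta$ causes a noise-induced drift of order $\eta^2$. This can far exceed the drift $\eta\epsilon$ caused by the slope, and could carry the iterates through the valley quickly.

**Contributions.** Let $b$ be the batch size and let $\tilde\Omega$ hide powers of $\log(bT)$. For $K=2$ and an open set of starting points, Theorem 9 gives the following.

- ▶ Every admissible step-size rule has average squared gradient $\tilde\Omega((bT)^{-1/2})$. This matches the upper bound of [9] on the same data.
- ▶ For constant or polynomially decaying steps, the same bound holds for $\min_t\mathbb E\|\nabla f(\theta_t)\|^2$.
- ▶ Under every admissible rule, with high probability all iterates have squared gradient $\tilde\Omega((bT)^{-2/3})$.

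### 1.1 Related work

The closest lower bounds are those of Drori and Shamir [5]. They show that the Euclidean rate of Ghadimi and Lan [8] is tight for SGD, using a function on $\mathbb R^T$ built for the given step-size rule. With a Lipschitz Hessian they obtain $T^{-2/3}$ for adaptive rules, and $T^{-1/2}$ for particular schedules on quadratics. Our bound of $T^{-1/2}$ for the average holds for adaptive rules on a single analytic objective of polylogarithmic dimension, under its own sampling noise. Arjevani et al. [2] treat all algorithms, but with a specially designed function and oracle. Karimi et al. [11] prove an upper bound for online EM, and a lower bound for general stochastic approximation under a step-weighted criterion.

For mixtures, EM is known to be slow near singular optima [6], on plateaus [13] and near weakly unstable saddles [3]. Those results concern batch iterations that linger where the gradient is already very small, and they do not limit bounds such as (1.1).

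We borrow two ideas. Our valley is a complex version of Nesterov's Chebyshev–Rosenbrock function, whose long descent paths were analyzed by Jarre [10]. Our barriers use the drift of SGD towards flat regions [4, 12].

## 2 Background on Riemannian SGD for GMMs

Write $y=(x,1)$ for an observation $x$, and let $\bar M$ be the empirical mean of $yy^T$. For $K=2$ the parameter is $\theta=(S_1,S_2,\omega)$, where $S_j\succ0$ and $\alpha_1=1-\alpha_2=e^\omega/(1+e^\omega)$. Put

$$\ell_j=\log\alpha_j-\tfrac12\log\det S_j-\tfrac12y^TS_j^{-1}y,\qquad w_j=\frac{e^{\ell_j}}{e^{\ell_1}+e^{\ell_2}}.$$

Up to a constant, the objective $f$ of [9] is the empirical mean of

$$f_y=\log(e^{\ell_1}+e^{\ell_2})+\frac1n\sum_j\Big[\zeta\log\alpha_j-\frac\rho2\big(\log\det S_j+\operatorname{tr}\bar MS_j^{-1}\big)\Big].$$

We fix $\rho,\zeta\in(0,1]$. The experiments in [9] use $\rho=0.01$ and $\zeta=1$.

The norm $\|\cdot\|$ and gradient $\nabla$ refer to the metric $\sum_j\operatorname{tr}(S_j^{-1}dS_j)^2+d\omega^2$, for which

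$$\nabla_{S_j}f_y=\frac{w_j}2(yy^T-S_j)+\frac\rho{2n}(\bar M-S_j),\qquad\nabla_\omega f_y=w_1-\alpha_1+\frac\zeta n(1-2\alpha_1).\tag{2.1}$$

As in [9, §5], SGD uses the Euclidean retraction:

$$\theta_{t+1}=\theta_t+\frac{\eta_t}b\sum_{y\in B_t}\nabla f_y(\theta_t).\tag{2.2}$$

The batch $B_t$ consists of $b$ independent uniform draws from the data. A *rule* chooses $\eta_t\in[0,1]$ before $B_t$ is drawn. It may use the whole data set, the past, and its own randomness. Such steps preserve positive definiteness.

**Scales.** Let $m$ be a large integer and set

$$\epsilon=2^{-m},\quad\tau=m^{-3},\quad k=2m^{C_1},\quad R=m^{C_2},\quad r=m^{-C_3},\quad\eta_0=m^{-C_4}.$$

The integers $C_1,\dots,C_4$ are absolute constants, each sufficiently large in terms of the earlier ones. A rule is *admissible* if $\eta_t\le\min\{1,b\eta_0\}$ for all $t$. We use three conventions.

- $O_*(\cdot)$ hides a power of $m$ whose exponent is independent of $C_1,\dots,C_4$.
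- $P$ denotes a power of $k$ whose exponent is independent of $C_2,C_3,C_4$.
- $Q$ denotes a power of $1/r$ whose exponent is independent of $C_4$.

The exponents may change between occurrences. Thus $O_*(k^{-1/2})$, $P/R$, $PR^2r$, $Q\sqrt{\eta_0}$ and $Q\epsilon^{1/4}$ all tend to zero. Every $o(1)$ is uniform as $m\to\infty$.

## 3 Problem construction

### 3.1 The data

An observation is $x=(p,Z_0,\dots,Z_{m+1},z)$, with $p,z\in\mathbb R$ and $Z_l\in\mathbb R^{2\times k}$. The coordinate $p$ separates two clusters. The blocks $Z_0,\dots,Z_m$ create the valley, $z$ creates the barriers, and $Z_{m+1}$ records the noise.

Form random $2\times k$ matrices $H_0,\dots,H_{m+1}$ by concatenating tiles

$$\begin{pmatrix}\sigma_1&\sigma_2\\\sigma_1\sigma_3&-\sigma_2\sigma_3\end{pmatrix},$$

with three new signs for each tile. We take the signs unbiased and 8-wise independent, which is possible on a uniform sample space of size polynomial in their number [1].

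Then $H_lH_l^T=kI$ always, and the entries are centered and uncorrelated. A product of two distinct entries is a nonconstant monomial in the signs, and each monomial comes from at most two unordered pairs. Hence a quadratic form in the entries with matrix $X$ has variance at most $4\|X\|_F^2$.

For $q\in\mathbb C$ put $[q]=\begin{pmatrix}\operatorname{Re}q&\operatorname{Im}q\\\operatorname{Im}q&-\operatorname{Re}q\end{pmatrix}$. The *cloud* with label $q=(q_0,\dots,q_m)\in\mathbb C^{m+1}$, position $p$ and height $z_0$ is the following distribution. The first coordinate is $p$, and

$$Z_l=(I+[q_l])^{1/2}H_l\quad(l\le m),\qquad Z_{m+1}=H_{m+1}.$$

Independently, $z$ takes each of the values $\pm z_0$ with probability $1/(2z_0^2)$ and is otherwise zero. So $\mathbb Ez=0$ and $\mathbb Ez^2=1$ at every height, while $\operatorname{Var}z^2=z_0^2-1$.

The *inner* clouds come in rings. A ring consists of $2m$ clouds of equal mass, indexed by $\phi\in\{0,\pi/m,\dots,(2m-1)\pi/m\}$. With $\mathbf e_l$ the standard basis of $\mathbb C^{m+1}$, the rings are:

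| Ring | Label | Position | Total mass |
|---|---|---|---|
| single, $0\le l\le m$ | $\tau e^{i\phi}\mathbf e_l$ | $0$ | $c_l/k$ |
| pair, $0\le l<m$ | $\tau(e^{i\phi}\mathbf e_l+e^{2i\phi}\mathbf e_{l+1})$ | $-1/m$ | $c'/k$ |

Let $\lambda=\log\cosh$, and note that $\lambda'''(-1)>0$. Let $\deg l\in\{1,2\}$ count the pair rings that involve $\mathbf e_l$. Set $\psi_0=0$, $\psi_m=-1$, and $\psi_l=1$ otherwise. Define

$$c'=\frac1{\tau\lambda'''(-1)},\qquad c_l=\frac2{\tau^2}-\frac{\psi_l}4-c'\lambda''(-1)\deg l,\tag{3.1}$$

and round these numbers to multiples of $\tau$. Inner clouds have height $1$, except for the *marked* cloud with label $\tau\mathbf e_m$, which has height $1/\tau$.

Four *outer* clouds of height $R$ share the remaining mass $1-O_*(1/k)$ equally. Put $q^\circ=i\tau^3\mathbf e_0$. Two of them have label $q^\circ/k$ and positions $m\pm1$. The other two have label $-q^\circ/k$ and positions $-m\pm1$.

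All probabilities have a common denominator $m^{O(1)}$. The resulting distribution is therefore the empirical distribution of $n=m^{O(1)}$ observations, and we take $n\ge k^2$. The labels average to zero, so $\bar M$ is the identity outside its $(p,1)$ block. Also $\frac12I\preceq\bar M\preceq2m^2I$.

### 3.2 The likelihood in normalized coordinates

Let $\hat y_1$ and $\hat y_2$ be $y$ with $p$ replaced by $p-m$ and $p+m$. These are linear changes, say $y=A_j\hat y_j$. Write

$$S_j=A_j(I+X_j/\sqrt k)A_j^T,$$

and identify $\theta$ with $(X_1,X_2,\sqrt k\,\omega)$. This change is affine, so (2.2) keeps its form. We write $|\cdot|$ and $D$ for the Euclidean norm and derivative in these coordinates.

Let $\iota(q)$ be the matrix with blocks $k^{-1/2}[q_l]\otimes I_k$ on $Z_0,\dots,Z_m$ and zeros elsewhere. With $\langle a,q\rangle=\operatorname{Re}\sum_l\bar a_lq_l$, we have $\langle\iota(a),\iota(q)\rangle=2\langle a,q\rangle$. Decompose orthogonally

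$$\theta=(\iota(a),-\iota(a),0)+\theta^\perp,\qquad|\theta|^2=4|a|^2+|\theta^\perp|^2.$$

We work in the set $\mathcal B=\{\max_l|a_l|\le2,\ |\theta^\perp|\le1\}$. Let $g$ be $k$ times the Riemannian metric. On $\mathcal B$ we have $g(\xi,\xi)=(1+o(1))|\xi|^2$, so $\|\nabla f\|$ and $|\nabla f|$ agree up to a factor $P$.

Let $F$ be obtained from $kf$ by replacing $\log(e^{\ell_1}+e^{\ell_2})$ on the outer clouds with $\ell_1$ if $p>0$, and with $\ell_2$ if $p<0$. Put $V=g^{-1}DF$. The function $F$ sees only the second moments of the outer clouds, which do not involve $R$. Its derivatives of any fixed order are therefore at most $P$ on $\mathcal B$.

Finally, let $\mathcal L$ be the subspace on which each $X_j$ is block diagonal, with an arbitrary $(p,1)$ block, a block of the form $C\otimes I_k$ on each $Z_l$, and zero on $z$. Put $h=(\ell_1-\ell_2)/2$ and

$$F^\circ=-\frac{\tau^2}{16}\mathcal E(a)-\frac18|\theta^\perp|^2,\qquad\mathcal E(a)=\sum_{l<m}|a_{l+1}-a_l^2|^2+(|a_m|^2-1)^2.$$

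**Lemma 1.** *Let $\theta\in\mathcal L\cap\mathcal B$.*

*(a) The function $h$ is constant on each cloud, and $\nabla f(\theta),V(\theta)\in\mathcal L$.*

*(b) The first and second derivatives of $F-F^\circ$ at $\theta$, in all directions, have norm $O(m\tau^3)$.*

*(c) At points of $\mathcal B$ within $10r$ of $\theta$, both $\nabla f-V$ and its derivative have norm at most $\epsilon^2$.*

*Proof.* (a) On $\mathcal L$, $h$ depends only on $p$ and the matrices $Z_lZ_l^T$, which are constant on a cloud. So the $w_j$ are constant too. The cloud mean of $\hat y_j\hat y_j^T-I$ has the block form defining $\mathcal L$. Now use (2.1).

(b) Put $N_j=(\hat y_j\hat y_j^T-I)/\sqrt k$ and $Y_j=X_j(I+X_j/\sqrt k)^{-1}=X_j+O_*(k^{-1/2})$. Then

$$\ell_j=\log\alpha_j-\tfrac12|\hat y_j|^2+\tfrac12\langle Y_j,N_j\rangle+\tfrac12\Big[\frac{\operatorname{tr}Y_j}{\sqrt k}-\log\det\Big(I+\frac{X_j}{\sqrt k}\Big)\Big].\tag{3.2}$$

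The bracket equals $-(|X_j|^2+O_*(k^{-1/2}))/(2k)$ by its power series. These error bounds also hold for two derivatives.

On a cloud with label $q$ we have $\mathbb EN_j=\iota(q)+O_*(k^{-1/2})$. The error lies in the $(p,1)$ block and does not depend on $q$. Hence the cloud mean of $h$ satisfies, with two derivatives,

$$\bar h=mp+\langle a,q\rangle+O_*(k^{-1/2}).\tag{3.3}$$

Averaged over the two outer clouds assigned to component $j$, $N_j$ equals $\pm\iota(q^\circ)/k$ exactly. Also $\log(\alpha_1\alpha_2)=-2\log2-2\lambda(\omega/2)$. So the outer clouds contribute to $F$ a constant plus

$$-\tfrac18|\theta|^2+\langle a,q^\circ\rangle+O_*(k^{-1/2}).$$

Since $n\ge k^2$, the penalty contributes a constant plus $O_*(k^{-1/2})$.

On the inner clouds, write $\log(e^{\ell_1}+e^{\ell_2})=\log2+\frac12(\ell_1+\ell_2)+\lambda(h)$. The labels in a ring sum to zero, so the middle term contributes a constant plus $O_*(k^{-1/2})$.

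By (a), $\mathbb E\lambda(h)$ and $\lambda(\bar h)$ have the same first derivative at $\theta$. Their second derivatives in a unit direction $\xi$ differ by $\lambda''(\bar h)\operatorname{Var}(Dh[\xi])$. This is $O_*(1/k)$, because the variance bound of §3.1 gives $\operatorname{Var}\langle X,N_j\rangle=O_*(|X|^2/k)$ on inner clouds. We may therefore replace $\lambda(h)$ by $\lambda(mp+\langle a,q\rangle)$.

Expand in $\tau$ and average over $\phi$. Up to constants and errors $O(\tau^3)$, a single ring contributes

$$c_l\Big(\frac{\tau^2}4|a_l|^2-\frac{\tau^4}{32}|a_l|^4\Big),$$

and a pair ring contributes

$$c'\Big(\frac{\tau^2\lambda''(-1)}4\big(|a_l|^2+|a_{l+1}|^2\big)+\frac{\tau^3\lambda'''(-1)}8\operatorname{Re}(\bar a_{l+1}a_l^2)\Big).$$

Now $\mathcal E=1+\sum_l(|a_l|^4+\psi_l|a_l|^2)-2\sum_{l<m}\operatorname{Re}(\bar a_{l+1}a_l^2)$. By (3.1), the rings sum to a constant plus $\frac12|a|^2-\frac{\tau^2}{16}\mathcal E+O(m\tau^3)$. Adding the outer contribution proves (b).

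(c) At $\theta$, outer points have $|h|\ge m(m-1)-1$ by (a) and (3.3). Since $|Dh|\le PR^2$, they have $|h|\ge m^2/2$ within distance $10r$. The discarded term $\log(1+e^{-2|h|})$ then has its first two derivatives bounded by $Qe^{-m^2}$. ∎

Lemma 1 is only polynomially accurate, whereas we need an exponentially small slope. A symmetry supplies the missing accuracy.

Let $e^{s\Omega}$ act on $\theta$ by conjugating $X_1$ and $X_2$ with the map that rotates the columns of $Z_l$ through the angle $2^{l-m}s/2$, for $l\le m$. This action is orthogonal, preserves $\mathcal L$, and multiplies $a_l$ by $e^{i2^{l-m}s}$. Its generator $\Omega$ has norm at most $1$.

**Lemma 2.** *On $\mathcal L\cap\mathcal B$ we have $DF[\Omega\theta]=\epsilon\tau^3(\operatorname{Re}a_0+o(1))$.*

*Proof.* Define $\tilde a$ by $\langle\tilde a,q\rangle=\frac14\langle Y_1-Y_2,\iota(q)\rangle$. Then $\tilde a=a+o(1)$, and $\tilde a$ transforms as $a$ does. The penalty is invariant, and so is every term in the cloud mean of (3.2) that does not involve the label.

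The outer labels contribute $\tau^3\operatorname{Im}\tilde a_0$ times the total outer mass. Differentiating gives the stated main term.

The remaining terms are the ring averages of $\lambda(h)$. Here $h=h_0+\langle\tilde a,q(\phi)\rangle$, with $h_0$ invariant and independent of $\phi$. The action amounts to shifting $\phi$ by $-2^{l-m}s$, so we must bound the ring average of $\partial_\phi\lambda(h)$.

This periodic function has mean zero, and it is analytic and $O(1)$ on $|\operatorname{Im}\phi|\le1$. Its ring average is the sum of its Fourier coefficients at the nonzero multiples of $2m$, which is $O(e^{-2m})$. All rings together contribute $O_*(e^{-2m})=o(\epsilon\tau^3)$. ∎

### 3.3 A long valley

Let $\gamma^\circ(s)$ be the point with $a_l=e^{i2^{l-m}s}$ and $\theta^\perp=0$. It maximizes $F^\circ$, and $|\gamma^{\circ\prime}|^2=16/3+o(1)$.

**Proposition 3.** *There is a curve $\gamma:\mathbb R\to\mathcal L\cap\mathcal B$, with derivatives of each fixed order at most $P$, such that the following hold at $\gamma(s)$.*

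*(a) $\gamma=\gamma^\circ+o(1)$ and $\gamma'=\gamma^{\circ\prime}+o(1)$.*

*(b) $|DF|\le\epsilon$. If $|s|\le1/\epsilon$, then $DF[\gamma']\ge\epsilon\tau^3/2$.*

*(c) $|D^2F[\gamma',\cdot]|\le P\sqrt\epsilon$.*

*(d) If $g(u,\gamma')=0$, then $-g(u,u)\le D^2F[u,u]\le-g(u,u)/P$.*

*Proof.* Let $\varphi_s(\theta)=\operatorname{Im}(e^{-is}a_m)$. Substituting $a_l=e^{i2^{l-m}s}(1+\xi_l)$, the quadratic part of $\mathcal E$ becomes

$$\sum_{l<m}|\xi_{l+1}-2\xi_l|^2+(2\operatorname{Re}\xi_m)^2.$$

When $\xi_m$ is real, this is at least $|\xi|^2$ by the triangle inequality. So $D^2F^\circ(\gamma^\circ)$ is at most $-c\tau^2$ on $\ker\varphi_s$, for an absolute $c>0$. Its kernel is spanned by $\gamma^{\circ\prime}$, and its other eigenvalues lie in $[-1/4,-c\tau^2]$. Moreover, $D^3F^\circ=O(\tau^2)$ on $\mathcal B$.

Consider a ball of small constant radius about $\gamma^\circ(s)$ in $\mathcal L\cap\ker\varphi_s$. By Lemma 1(b), $F$ is $(c\tau^2/2)$-strongly concave there, with gradient $O(m\tau^3)$ at the center. It thus has a unique maximizer $\gamma(s)$ in the ball, at distance $O(m\tau)=o(1)$ from the center.

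The point $e^{-s\Omega}\gamma(s)$ is a nondegenerate critical point of $F\circ e^{s\Omega}$ on the fixed space $\mathcal L\cap\ker\varphi_0$. Differentiating its defining equation bounds the derivatives of $\gamma$ by $P$.

At $\gamma(s)$, the restriction of $DF$ to $\mathcal L$ is a multiple $\Lambda\varphi_s$. Differentiating $\varphi_s(\gamma(s))=0$ gives

$$\varphi_s(\gamma')=\operatorname{Re}(e^{-is}a_m)=\varphi_s(\Omega\gamma)=1+o(1).\tag{3.4}$$

Lemma 2 now yields $DF[\gamma']=DF[\Omega\gamma]=\epsilon\tau^3(\cos\epsilon s+o(1))$ and $|\Lambda|\le2\epsilon\tau^3$. Since $V\in\mathcal L$, we have $g(V,V)=\Lambda\varphi_s(V)$, so $|V|=O(\epsilon\tau^3)$. This proves (b), because $\cos1>1/2$.

The map $s\mapsto DF(\gamma(s))$ is bounded by $\epsilon$ on $\mathbb R$, and its second derivative is bounded by $P$. Taylor's formula with increment $\sqrt\epsilon$ gives (c).

Finally, $D^2F(\gamma)-D^2F^\circ(\gamma^\circ)=O(m\tau^3)=o(\tau^2)$. By (c) and the spectral gap, $\gamma'$ makes an angle $o(1)$ with the line through $\gamma^{\circ\prime}$. Equation (3.4) fixes its length and sign, which completes (a). The same spectral comparison gives (d). ∎

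## 4 Riemannian stochastic optimization in the valley

Near the curve, write

$$\theta=\gamma(s)+u,\qquad g_{\gamma(s)}(u,\gamma'(s))=0,\qquad|u|_g^2=g_{\gamma(s)}(u,u).$$

By the implicit function theorem, this defines $s$ and $u$ on a ball of radius $1/P$ about any point of the curve, with three derivatives bounded by $P$. We continue $s\in\mathbb R$ locally from each iterate to the next. The *tube* is the region $|u|_g\le r$.

Split $\theta=(\vartheta,\chi,v)$. Here $v=(v_1,v_2)$ holds the $(z,z)$ entries of $X_1$ and $X_2$, $\chi$ holds the other entries of their $z$ rows and columns, and $\vartheta$ holds the rest. At $\chi=0$ the metric is block diagonal in this splitting, and its first block depends only on $\vartheta$. Since $\chi$ and $v$ vanish on $\gamma$, the coordinate $s$ depends only on $\vartheta$. Write $u=(\tilde u,v)$ and $\nu=v_1-v_2$.

### 4.1 The mean step

**Lemma 4.** *Let $\theta$ lie in the tube. Then*

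$$|u|\le P(\|\nabla f\|+\epsilon),\qquad\text{and}\qquad\|\nabla f\|\ge\epsilon/P\ \text{ if }|s|\le1/\epsilon.\tag{4.1}$$

*For $\eta\in[0,1]$, let $\delta$ denote the change of a quantity under $\theta\mapsto\bar\theta=\theta+\eta\nabla f(\theta)$. With $\beta=3m^5/(512k)$,*

$$\delta|\tilde u|_g^2\le\eta\big[-|\tilde u|^2/P+P(|u|^3+\epsilon)\big],\tag{4.2}$$

$$|\delta v+\eta v/4|\le\eta\big[o(1)|v|+P(|u|^2+\epsilon)\big],\tag{4.3}$$

$$|\delta s-\eta\beta\nu^2\sin2s|\le\eta\big[o(\beta)|v|^2+P(|\tilde u|^2+|u|^3+\epsilon)\big].\tag{4.4}$$

*Proof.* Let $\mathcal H=g^{-1}D^2F$ at $\gamma(s)$. Lemma 1(c) and Proposition 3(b) give

$$\nabla f(\theta)=\mathcal Hu+O(P(|u|^2+\epsilon)).$$

Proposition 3(d) then gives the first part of (4.1). It also gives the second part when $|u|>\epsilon^{3/4}$. If $|u|\le\epsilon^{3/4}$ and $|s|\le1/\epsilon$, use instead

$$DF(\theta)[\gamma']\ge\epsilon\tau^3/2-P\sqrt\epsilon\,|u|-P|u|^2\ge\epsilon\tau^3/3.$$

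Next we compute the dependence on $v$. The symmetry $z\mapsto-z$ makes $F$ and the component $V_\vartheta$ even in $\chi$. At $\chi=0$, the variable $v_j$ changes $\ell_j$, to second order, by

$$\frac{v_j(z^2-1)}{2\sqrt k}+\frac{v_j^2(1-2z^2)}{4k}.$$

Within each cloud, $z$ is independent of the other coordinates and $\mathbb Ez^2=1$. Therefore $F(\vartheta,0,v)=F(\vartheta,0,0)+\Xi(\vartheta,v)+O(P|v|^3)$, where

$$\Xi=-\frac14\sum_j\Big(\bar w_j+\frac\rho n\Big)v_j^2+\frac\Pi8\nu^2,\qquad\Pi=\frac{c_m}{2mk}(\tau^{-2}-1)\,\mathbb E_{\rm marked}[w_1w_2].\tag{4.5}$$

The weights here are evaluated at $(\vartheta,0,0)$, and $\bar w_j$ is the data mean of $w_j$ with outer points assigned as in $F$. Thus $\mathcal H$ is block diagonal in $(\vartheta,\chi,v)$. Since $\bar w_j=\frac12+o(1)$ and $\Pi=o(1)$, its $v$ block is $-\frac14I+o(1)$.

At a nearby point with first component $\vartheta'$, the defining equation of $s$ gives

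$$Ds=\frac{g(\gamma',\cdot)}{g(\gamma',\gamma')}+O(P|\vartheta'-\gamma(s)|).\tag{4.6}$$

By Proposition 3(c), $|g(\gamma',\mathcal Hu)|\le P\sqrt\epsilon\,|\tilde u|\le P(|\tilde u|^2+\epsilon)$. Hence

$$\delta s=O(\eta P(|u|^2+\epsilon)),\qquad\delta u=\eta\mathcal Hu+O(\eta P(|u|^2+\epsilon)).$$

Within this error we may replace $\mathcal H$ by its compression to the normal space, whose spectrum lies in $[-1,-1/P]$. This proves (4.2) and (4.3).

For (4.4), evenness in $\chi$ and (4.5) give the finer expansion

$$(\nabla f)_\vartheta=(\mathcal Hu)_\vartheta+g^{-1}D_\vartheta\Xi(\gamma(s),v)+O(P(|\tilde u|^2+|u|^3+\epsilon)).$$

In particular $|(\nabla f)_\vartheta|\le P(|\tilde u|+|v|^2+\epsilon)$. Substituting in (4.6),

$$\delta s=\eta\,\frac{\partial_s\Xi(\gamma(s),v)}{g(\gamma',\gamma')}+O(\eta P(|\tilde u|^2+|u|^3+\epsilon)).$$

Along $\gamma$, equation (3.3) gives $dh/ds=O(\tau)$ on every inner cloud. Their total mass is $O(m/(\tau^2k))$, so $d\bar w_j/ds=O(m^4/k)$.

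On the marked cloud, $h=\tau(\cos s+o(1))$ and $dh/ds=\tau(-\sin s+o(1))$. Since $w_1w_2=\lambda''(h)/4$ and $\lambda'''(h)=-2h+O(h^3)$,

$$\frac{d\Pi}{ds}=\frac{m^5}{4k}(\sin2s+o(1)).$$

Together with $g(\gamma',\gamma')=16/3+o(1)$, this proves (4.4). ∎

### 4.2 The noise

Write an SGD step as $\theta^+=\bar\theta+\eta\xi$. The noise $\xi$ is the mean of $b$ independent centered vectors with some covariance $\Gamma$. In the tube these vectors have norm at most $PR^2$.

By (2.1), the $(\vartheta,\chi)$ part of $\nabla f_y$ is at most $P(1+|z|)$. Its $v_j$ entry is $\frac{\sqrt k}2w_j(z^2-1)+O(1)$, whose variance is dominated by the outer clouds. Therefore

$$\operatorname{tr}\Gamma_{(\vartheta,\chi)}\le P,\qquad\Gamma_v=\tfrac18kR^2(I+o(1)).\tag{4.7}$$

This is the purpose of $R$: it enlarges the noise in $v$ without affecting the estimates of Lemma 4.

Call a step *tame* if $|\xi|\le R^3/\sqrt b$. By Hoeffding's inequality in each coordinate, a step from the tube is tame with probability at least $1-e^{-m^2}$. An admissible tame step has $\eta|\xi|\le R^3\sqrt{\eta_0}$. In one-step estimates, expectations are conditional on the past and on $\eta$.

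**Lemma 5.** *Let $\theta$ lie in the tube, and let $W$ have its first three derivatives bounded by $Q$ within $5r$ of $\theta$. For an admissible step,*

$$\log\mathbb E\big[e^{W(\theta^+)-W(\bar\theta)};\text{ tame}\big]\le\frac{\eta^2}{2b}\Big(\operatorname{tr}(\Gamma D^2W)+\Gamma[DW,DW]+1\Big)+\eta\epsilon,$$

*where the derivatives are taken at $\bar\theta$.*

*Proof.* Expand the exponential to second order in $\eta\xi$. On a tame step the remainder is at most $Q\eta^3|\xi|^3\le Q\sqrt{\eta_0}\,\eta^2/b\le\eta^2/(2b)$. Removing the restriction to tame steps from the linear and quadratic terms costs at most $Q\eta e^{-m^2}\le\eta\epsilon$. Now use $\mathbb E\xi=0$, $\mathbb E\xi\xi^T=\Gamma/b$ and $\log(1+x)\le x$. ∎

From now on the rule is admissible, $T\le\epsilon^{-4}$, and $|\theta_1-\gamma(0)|\le r/(4m)$. Let $t_{\rm f}$ be the first $t$ such that step $t-1$ was not tame or $\theta_t$ is outside the tube.

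**Lemma 6.** $\Pr(t_{\rm f}\le T+1)\le e^{-m^2/2}$.

*Proof.* Let $W=m^2|u|_g^2/r^2$, so that $W(\theta_1)\le1$. By (4.2) and (4.3), $\delta W\le-\eta W/P+Q\eta\epsilon$. Since $\eta^2/b\le\eta_0\eta$, Lemma 5 gives

$$\log\mathbb E\big[e^{W(\theta^+)-W(\theta)};\text{ tame}\big]\le\eta\,(1-W(\theta))/P.$$

Hence $\mathbb E[e^{W(\theta^+)};\text{ tame}]\le e^{W(\theta)}+e$. Stop the process when it leaves the tube, and set $e^W$ to zero after a step that is not tame. Its expectation after $T$ steps is at most $e(T+1)$, while leaving the tube requires $W>m^2$. The probability in question is thus at most $(e(T+1)+T)e^{-m^2}$. ∎

### 4.3 Barriers

Large steps keep $\nu^2$ large. By (4.4), this pushes $s$ towards the points $\pi/2+\pi\mathbb Z$. We now show that no rule can move cheaply from one of these points to the next.

**Proposition 7.** *With probability at least $1-\epsilon$, we have $t_{\rm f}>T+1$, and every $t\le T+1$ with $|s_t|>1/\epsilon$ satisfies*

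$$\sum_{i<t}\eta_i\ge\frac{\epsilon^{-2}}P,\qquad b(t-1)\ge\frac{\epsilon^{-3}}P.$$

*Proof.* For integers $i\ge0$ let $J_i=[7\pi/12,11\pi/12]+i\pi$. These intervals have length greater than $1$, and $\sin2|s|\le-\frac12$ when $|s|\in J_i$. In that region consider

$$W=|s|-\frac\beta2\nu^2+\frac\beta8|v|^2+P_0|\tilde u|_g^2,$$

where $P_0$ is a power of $k$ to be chosen. Up to errors $\eta P(|u|^3+\epsilon)$, Lemma 4 bounds the changes of the four terms under the mean step by

$$\eta\Big[-\frac\beta2\nu^2+o(\beta)|v|^2+P|\tilde u|^2\Big],\quad\eta\Big[\frac\beta4\nu^2+o(\beta)|v|^2\Big],\quad-\eta\frac\beta{20}|v|^2,\quad-\eta\frac{P_0}P|\tilde u|^2.$$

Choose $P_0$ so that the last term dominates the other $|\tilde u|^2$ term. Then

$$\delta W\le\eta\big[-|u|^2/P+P|u|^3+P\epsilon\big]\le P\epsilon\eta.$$

The function $W$ is a function of $(\vartheta,\chi)$ plus a quadratic form in $v$. By (4.7), and because $\beta k\to\infty$,

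$$\operatorname{tr}(\Gamma D^2W)\le P-\big(\tfrac3{16}-o(1)\big)\beta kR^2\le-R^2,\qquad\Gamma[DW,DW]\le P+PR^2r^2\le P.$$

Apply Lemma 5 to $m^2W$. For a fixed power $P_1$ of $k$, we obtain

$$\log\mathbb E\big[e^{m^2(W(\theta^+)-W(\theta))};\text{ tame}\big]\le m^2\big(P_1\epsilon\eta-\eta^2/b\big).$$

Fix $t_0\le T$ and consider

$$\exp\Big(m^2\Big[W(\theta_t)-W(\theta_{t_0})-\sum_{t_0\le i<t}\big(P_1\epsilon\eta_i-\eta_i^2/b\big)\Big]\Big).$$

Set this process to zero from time $t_{\rm f}$, and stop it as soon as $|s_t|\notin\bigcup_iJ_i$. It is a nonnegative supermartingale, so it reaches $e^{m^2/2}$ with probability at most $e^{-m^2/2}$. Exclude these events for all $t_0$, together with the event in Lemma 6. Their total probability is less than $\epsilon$.

In the tube, $W=|s|+o(1)$, and a tame step changes $s$ by $o(1)$. To reach $|s_t|>1/\epsilon$, the iterates must cross at least $1/(4\epsilon)$ of the intervals $J_i$, during disjoint time intervals. On each crossing $W$ increases by at least $1$, so

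$$\sum_{\text{crossing}}\big(P_1\epsilon\eta_i-\eta_i^2/b\big)\ge\tfrac12.$$

The steps of a crossing therefore sum to at least $1/(2P_1\epsilon)$. Each summand is at most $bP_1^2\epsilon^2/4$, so the crossing also lasts at least $2/(bP_1^2\epsilon^2)$ iterations. Sum over the crossings. ∎

## 5 Lower bounds on SGD for GMM

Proposition 7 forces the steps to have a large sum. It remains to show that every unit of step size is paid for in squared gradient.

Let $U_j\in\mathbb R^{2k}$ consist of the entries of $S_j$ that pair $Z_{m+1}$ with the constant coordinate, multiplied by $2/\sqrt{2k}$. Put $U=U_1+U_2$ and $\varrho=|U_1|+|U_2|$. These quantities vanish on $\mathcal L$, so $\varrho\le P|u|\le1$ in the tube.

The vector $\hat H=H_{m+1}/\sqrt{2k}$ has unit length, mean zero and covariance $I/(2k)$. Let $\bar H$ be its batch mean. Since $w_1+w_2=1$, equation (2.1) gives

$$U^+=U+\eta(\bar H+E),\qquad|E|\le\varrho.\tag{5.1}$$

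**Lemma 8.** *Let $\Phi=\log(\epsilon^2+|U|^2)$. For a step from the tube,*

$$\mathbb E\Phi^+-\Phi\ge\eta/10-Pb(\varrho^2+\epsilon^2).$$

*Proof.* We always have $\Phi^+-\Phi\ge-2m$, so we may assume $b\varrho^2\le1/k$. By (5.1), $\Phi^+-\Phi=\log(1+\hat\eta A+\hat\eta^2B)$, where

$$\hat\eta=\frac\eta{\sqrt{b(\epsilon^2+|U|^2)}},\qquad A=\frac{2\sqrt b\,\langle U,\bar H+E\rangle}{\sqrt{\epsilon^2+|U|^2}},\qquad B=b|\bar H+E|^2.$$

We have $|\mathbb EA|\le2\sqrt b\,\varrho$ and $\mathbb EA^2\le12/k$. The variable $b|\bar H|^2$ has mean $1$ and variance at most $1/k$. So with probability $1-O(1/k)$, both $|A|\le\frac12$ and $B\ge\frac12$.

If $\hat\eta>2$, the increment on that event is at least $\log2$. Its expectation is then at least $\log2-O(m/k)\ge\eta/10$.

If $\hat\eta\le2$, we use

$$\log(1+x+x')\ge x-12mx^2+\tfrac12\min\{x',1\},$$

which holds whenever $x'\ge0$ and the left side is at least $-2m$. For $|x|>\frac12$, the right side is at most $-2m$. For $|x|\le\frac12$, split the logarithm as $\log(1+x)+\log(1+x'/(1+x))$ and use $\log(5/3)>\frac12$.

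Taking $x=\hat\eta A$ and $x'=\hat\eta^2B$ gives

$$\mathbb E\Phi^+-\Phi\ge\hat\eta^2/9-2\hat\eta\sqrt b\,\varrho\ge\hat\eta^2/10-90b\varrho^2.$$

Finally, $\eta\le\hat\eta^2+b(\epsilon^2+\varrho^2)$. ∎

**Theorem 9.** *There is an absolute constant $C$ such that the following holds for all large $m$, with $\epsilon=2^{-m}$. There are $n\le m^C$ observations of norm at most $m^C$ in dimension $d\le m^C$, and a Riemannian ball of starting points of radius $m^{-C}$, such that SGD (2.2) with $K=2$ has the following properties for every batch size $b$ and every rule with $\eta_t\le\min\{1,bm^{-C}\}$.*

*(a) If $bT\le\epsilon^{-4}$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\ge m^{-C}\epsilon^2.$$

*(b) Suppose the steps are deterministic and their mean is at most $\kappa\ge1$ times their minimum. If $\kappa bT\le m^{-C}\epsilon^{-4}$, then*

$$\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\ge m^{-C}\epsilon^2.$$

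*(c) If $bT\le m^{-C}\epsilon^{-3}$, then with probability at least $1-\epsilon$,*

$$\min_{t\le T}\|\nabla f(\theta_t)\|^2\ge m^{-C}\epsilon^2.$$

*Proof.* Take the data of §3.1, center the ball at $\gamma(0)$, and let $C$ be large in terms of $C_1,\dots,C_4$. Part (c) follows from Proposition 7 and (4.1).

For (a), let $t_*$ be the minimum of $t_{\rm f}$, $T+1$, and the first time at which $|s_t|>1/\epsilon$. For $t<t_*$, equation (4.1) gives $\varrho_t^2+\epsilon^2\le P\|\nabla f(\theta_t)\|^2$. By (5.1), $|U|\le3$ at time $t_*$, so $\Phi_{t_*}-\Phi_1\le2m$. Summing Lemma 8 up to this stopping time yields

$$\mathbb E\sum_{t<t_*}\eta_t\le20m+Pb\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2.\tag{5.2}$$

If $t_*=T+1$ with probability at least $1/3$, then (a) follows from (4.1). Otherwise, Proposition 7 shows that $\sum_{t<t_*}\eta_t\ge\epsilon^{-2}/P$ with probability at least $1/3$. Then (5.2) gives

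$$\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\ge\frac{\epsilon^{-2}}{Pb}\ge\frac{T\epsilon^2}P.$$

For (b), fix $t\le T$. If $\sum_{i<t}\eta_i$ is below the threshold in Proposition 7, then (4.1) gives the claim. Otherwise $\sum_{i<t}\eta_i\ge1$, and the smallest step satisfies $\eta_{\min}\ge\epsilon^{-2}/(P\kappa T)$.

Put $\mathcal D_i=\mathbb E[\operatorname{dist}(\theta_i,\mathcal L)^2;\ i<t_{\rm f}]$. By Lemma 1(a) and (c), the component of $\nabla f$ orthogonal to $\mathcal L$ is at most $P\operatorname{dist}(\theta,\mathcal L)$ in the tube. By (4.7), the corresponding component of the noise has variance at least $1/b$. Hence, for a fixed power $P_2$ of $k$,

$$\mathcal D_{i+1}\ge(1-P_2\eta_i)_+\mathcal D_i+\frac{\eta_i^2}{2b}-Q\Pr(t_{\rm f}=i+1).$$

With $\mathcal D_*=\eta_{\min}/(2P_2b)$, this implies

$$\mathcal D_*-\mathcal D_{i+1}\le(1-P_2\eta_i)_+(\mathcal D_*-\mathcal D_i)+Q\Pr(t_{\rm f}=i+1).$$

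Iterating and using Lemma 6 gives $\mathcal D_t\ge\mathcal D_*/2-\epsilon^2\ge m^C\epsilon^2/P$. On the other hand, (4.1) gives $\mathcal D_t\le P(\mathbb E\|\nabla f(\theta_t)\|^2+\epsilon^2)$. For large $C$ this proves (b). ∎

In (b), constant steps have $\kappa=1$, and steps proportional to $t^{-\alpha}$ with $0\le\alpha\le1$ have $\kappa\le1+\log T$. When $b\ge m^C$, the theorem allows all steps in $[0,1]$. For single samples and constant steps, the setting of [9, Cor. 13], the cap can also be removed.

**Proposition 10.** *For $b=1$, Theorem 9(b) holds for every constant step $\eta\in(0,1]$.*

*Proof.* Assume $\eta>m^{-C}$. The first iterate is covered by (4.1). By (2.1), the entries of $\sum_j\nabla_{S_j}f$ that pair $Z_{m+1}$ with the constant coordinate form the vector

$$-\frac{\sqrt{2k}}4\sum_j(\mathbb E_yw_j+\rho/n)U_j.$$

One step from any state changes $U_j$ into a multiple of itself plus $\eta w_j\hat H$. After the step, the sum in this display is therefore a linear combination of the old $U_1$ and $U_2$, plus $\hat H$ times a coefficient of at least $\eta\rho/n$. The expected squared distance of $\hat H$ from a fixed plane through the origin is at least $1-1/k$.

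Each $S_j$ is a convex combination of its initial value, $\bar M$ and matrices $yy^T$, so $S_j\preceq m^{O(1)}I$. Hence $\mathbb E\|\nabla f(\theta_{t+1})\|^2\ge\eta^2\rho^2m^{-O(1)}\ge\epsilon^2$. ∎

**Corollary 11.** *For all large $T$ and $1\le b\le T$, there is a data set with $n,d\le(\log T)^{O(1)}$, and a starting point, for which*

$$\frac{(\log T)^{-O(1)}}{\sqrt{bT}}\le\inf_{\text{admissible rules}}\ \frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{(\log T)^{O(1)}}{\sqrt{bT}}.$$

*Proof.* Take $m=\lceil\frac14\log_2(bT)\rceil$. The lower bound is Theorem 9(a), whose proof applies to every admissible rule.

For the upper bound, (2.1) shows that the iterates stay in the convex set $\frac\rho{n+\rho}\bar M\preceq S_j\preceq m^{O(1)}I$. On this set, uniformly in $\omega$, the metric, its inverse and the first two derivatives of each $f_y$ are bounded by $m^{O(1)}$. So is $\sup f-f(\theta_1)$. We may thus take $L,G,\Delta=m^{O(1)}$ with $L\ge1/\eta_0$.

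For a constant step $\eta\le1/L$, the ascent inequality used in [8, 9] bounds the average squared gradient by $2\Delta/(\eta T)+L\eta G^2/b$. The admissible choice $\eta=\sqrt{b/T}/L$ finishes the proof. ∎

## 6 Conclusions and future work

For the average squared gradient, the exponent $1/2$ of Hosseini and Sra is exact already for two-component mixtures, and no admissible step-size rule improves it. Degenerate components play no part. With high probability, both fitted covariances remain $I+o(1)$ and both weights remain $\frac12+o(1)$ throughout the run.

Several questions remain open. For the best iterate under arbitrary rules, we have only placed the exponent between $1/2$ and $2/3$. With small batches, we do not treat varying steps above the cap. Our starting points are chosen adversarially, and we do not know whether k-means++ initialization avoids all such valleys. Finally, the bounds concern the iteration (2.2) and do not cover momentum, variance reduction or iterate averaging. In the Euclidean setting, averaging is known to help under additional assumptions [7].
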